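# When Is Local Search Guaranteed to Beat Blind Search? A Characterisation for Vertex-Transitive Neighbourhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Two reasons are usually given for the success of local search: neighbours have similar cost, and good solutions become rare towards the optimum. This paper determines what these properties guarantee on landscapes with any number of local optima. Similarity is assumed only in the mean: at every point, a random neighbour is worse by at most $\gamma$ on average. We combine $\gamma$, the cost probabilities and the spread of a random walk into an index $\Gamma$.

On every connected regular undirected neighbourhood graph with $N$ points, a population-based local search finds a global optimum in about $N/\Gamma$ evaluations. If the graph is vertex-transitive, no black-box algorithm can guarantee fewer from the same information. For algorithms that must stop with a correct answer, this lower bound holds on each individual landscape. The bounds agree up to a universal constant factor in $\gamma$, a factor 2 in the cost probabilities, and factors polynomial in $\log N$ and in the ratio of the cost range to $\gamma$.

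When this ratio and the degree are $N^{o(1)}$, we obtain a necessary and sufficient condition for a guaranteed running time of $N^{1-\Omega(1)}$. We make the condition explicit for the flip and 2-opt neighbourhoods.

## 1 Introduction

### 1.1 Local search and blind search

Blind search evaluates independent random points. Local search may also evaluate a random neighbour of a point it has already seen. Wallace [1, 2] asked for minimal conditions under which this extra ability helps.

His analysis of descent averages the neighbour probabilities over each cost level, so the modelled search never meets a local optimum. He left open the case in which neighbourhood search can fail. The difference matters: Appendix E gives landscapes on which the averaged model predicts $O(n^3)$ steps, while every algorithm needs $\Omega(2^n/n)$. We therefore analyse the landscape itself.

### 1.2 Neighbours with similar mean cost

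Our first property is that, at every point, the mean cost of the neighbours exceeds the cost of the point by at most $\gamma$. Individual neighbours may be far worse, and no point is required to have an improving neighbour.

This property limits how quickly cost rises along a random walk that *leaves* an optimum. We show that a population can retrace such a walk backwards.

### 1.3 Rarity of costs near the optimum

After $t$ steps, a walk from the optimum has mean cost at most $\gamma t$ above the optimal cost. Let $p(\gamma t)$ be the fraction of points that are this good. Let $W(t)$ be the size of the smallest set that can hold a random walk for $t$ steps on average.

Informally, $Np(\gamma t)/W(t)$ counts the places where the optimum could be concealed at scale $t$. The largest of these numbers is $N/\Gamma(\gamma)$, where

$$\Gamma(\gamma)=\min_{t\ge1}\frac{W(t)}{p(\gamma t)}.$$

### 1.4 Goal of this paper

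We show that $\Gamma$ measures the benefit that the two properties guarantee. Let $\rho$ be the cost range divided by $\gamma$, rounded up.

- On any connected regular undirected graph, local search given the optimal cost needs $O(\rho^6N/\Gamma(65\gamma))$ expected steps. Given $W$ instead, it can also decide when to stop (Theorem 4).
- On any such graph that is vertex-transitive, every algorithm needs $\Omega(N/(\rho\,\Gamma(\gamma)))$ steps on some landscape with locality $8\gamma$ and at most twice the cost probabilities. An algorithm that stops correctly under that locality promise needs as many on the original landscape (Theorem 5).
- On these graphs, if the degree and $\rho$ are $N^{o(1)}$, local search guarantees time $N^{1-\Omega(1)}$ on that class of landscapes exactly when some black-box algorithm does. This happens exactly when $W(t)$ and $1/p(\gamma t)$ are both $N^{\Omega(1)}$ at some scale $t$ (Theorem 6).

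## 2 Related Work

The no free lunch theorems [4] show that a search method needs assumptions about the cost function to have any advantage. Wallace and Aleti [3] and Wallace [1, 2] proposed similar neighbour costs and decreasing cost probabilities as those assumptions. Grover [5] showed that several classical problems satisfy an exact linear equation for the mean neighbour cost. Such landscapes are called elementary, and our locality condition is a one-sided weakening of his equation.

The algorithm we analyse is not new. It is the "go with the winners" method of Aldous and Vazirani [6], with cost thresholds as in Dimitriou and Impagliazzo [7]. Their guarantees rest on the balance of a search tree or on the expansion of level sets. We make neither assumption. The unbiased estimates and the martingale in Appendix A are standard tools for particle systems [8]. Our contribution there is to apply them to a reversed walk from the optimum and to control that walk by mean locality alone.

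The closest results that improve on exhaustive search have two stages: sample points, then search a Hamming ball around each promising one. Lincoln and Yedidia [9] do this for random $k$-SAT. Le Gall and Tamaki [10] do it for MAX-$k$-CSP and for homogeneous polynomials with few near-optimal points, and their proof also perturbs an optimum at random. These results concern the hypercube and use one cost threshold. Section 6.3 gives a quantitative comparison.

For Lipschitz functions, Munos [11] bounds search time by the packing numbers of near-optimal sets. Bachoc, Cesari and Gerchinovitz [12] and Zhao [13] prove instance-dependent bounds for algorithms that certify their answers, with constants that depend on the dimension. The idea of hiding a well in a given landscape comes from this literature. In our setting no metric controls individual costs, and the algorithm can only draw random points and random neighbours. The volume of a ball is replaced by $W$, an exit-time relative of the spectral profile [14].

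## 3 Properties that determine the benefit of local search

### 3.1 Definitions

- The search space $S$ has $N$ points. The neighbourhood is a connected, undirected, $d$-regular graph on $S$.
- $P$ is the transition matrix of the random walk $X_0,X_1,\dots$ on this graph. It is symmetric, so its columns sum to 1.
- The neighbourhood is *vertex-transitive* if any point can be mapped to any other by a graph automorphism. Bit flips, swaps in a permutation and 2-opt on tours all have this property.
- The cost $f:S\to\mathbb R$ is to be minimised. Its minimum is $f^*$, and $K>0$ is an upper bound on its range $\max f-f^*$.
- $L(c)=\{x:f(x)\le c\}$, and $p(k)=|L(f^*+k)|/N$ is the cumulative cost probability.
- A *step* is one evaluation of $f$. Blind search takes $1/p(0)$ expected steps to reach an optimum.
- A *black-box algorithm* may be randomised, knows the graph, and may evaluate any points adaptively.

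### 3.2 Locality

**Definition 1.** The cost $f$ has *locality* $\gamma>0$ if
$$Pf(x)\le f(x)+\gamma\qquad\text{for every }x\in S.$$
We write $\rho=\lceil K/\gamma\rceil$.

For example, MAX-SAT with each variable in at most $D$ clauses has locality $D$ under flips. An elementary landscape, satisfying $Pf=f+\lambda(\bar f-f)$ with $\bar f$ the mean cost, has locality $\lambda(\bar f-f^*)$.

Localities add when functions are added. They are preserved by automorphisms. The pointwise minimum of functions with locality $\gamma$ has locality $\gamma$.

### 3.3 Escape volume and the benefit index

For $B\subseteq S$, let $\tau_B=\min\{s\ge0:X_s\notin B\}$.

**Definition 2.** For an integer $t\ge1$, the *escape volume* is
$$W(t)=\min\{|B| : \mathbb E_x\tau_B\ge t\text{ for some }x\}.$$

The function $W$ depends only on the neighbourhood. It is nondecreasing, with $W(1)=1$ and $W(t)\le N$.

**Definition 3.** The *benefit index* of $f$ is $\Gamma(\gamma)=\min_{t\ge1}W(t)/p(\gamma t)$.

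We have $1\le\Gamma(\gamma)\le N$, and the minimum is attained at some $t\le\rho$.

**Lemma 1.** *Up to factors of $d+1$, the index is stable under changes of scale and is witnessed by a single scale.*

Assuming that the neighbourhood is vertex-transitive, it follows that
$$\Gamma(\gamma)\le\big((d+1)\,\Gamma(m\gamma)\big)^m\qquad\text{for every integer }m\ge1,$$
and that $\Lambda=\max_{t\ge1}\min\{W(t),1/p(\gamma t)\}$ satisfies
$$\Lambda\le\Gamma(\gamma)\le(d+1)\Lambda^2.$$

The proof is in Appendix C.

## 4 The number of steps taken by local search

### 4.1 Population search

A *run* has a population size $M$ and thresholds $c_T,\dots,c_1$. Generations are numbered downwards.

1. Generation $T$ consists of $M$ independent uniform points.
2. For $t=T,\dots,1$, the *survivors* of generation $t$ are its members of cost at most $c_t$. If there are none, the run ends.
3. Otherwise generation $t-1$ consists of $M$ independent points, each a random neighbour of a uniformly chosen survivor.

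Every member of every generation is evaluated, so a run takes at most $(T+1)M$ steps.

Let $n_t$ be the number of survivors of generation $t$, taken to be zero once the run has ended. Define
$$Y_{T+1}=N,\qquad Y_t=Y_{t+1}\,n_t/M.$$
Given positive numbers $V_0,\dots,V_T$, call the run *$\varepsilon$-dense* if
$$Y_{t+1}\le\varepsilon MV_t\qquad(0\le t\le T).$$
The algorithm can check this condition for itself. We put $c_{T+1}=\infty$ and
$$R=\max_{0\le t\le T}|L(c_{t+1})|/V_t.$$

### 4.2 Retracing a random walk

**Lemma 2.** *A dense population retraces a walk that stays cheap and spreads out.*

For any thresholds, a run fails to be $\varepsilon$-dense with probability at most $(T+1)R/(\varepsilon M)$.

Now start the walk at a point $z$. Let $G_0\supseteq\dots\supseteq G_T$ be events, with $G_t$ determined by $X_0,\dots,X_t$. Assuming

- (a) $\Pr(G_T)\ge\theta>0$,
- (b) on $G_T$, $f(X_t)\le c_t$ for $1\le t\le T$,
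- (c) $\Pr(G_t,\ X_t=x)\le1/V_t$ for all $t$ and $x$,

it follows that
$$\Pr(\text{the run is }\varepsilon\text{-dense and does not evaluate }z)\le(T+1)\varepsilon/\theta.$$
Under the same assumptions, independent runs with $M=2,4,8,\dots$ evaluate $z$ after $O((T+1)^3R/\theta)$ expected steps.

To apply the lemma we divide time into stages. Let $m\ge1$ be the least integer with $4^m\ge\rho$, and put
$$T_i=16(4^i-1)/3,\qquad T=T_m.$$
Then $4^m\le4\rho$ and $T<22\rho$. Define $s(t)=4^i$ for $T_i\le t<T_{i+1}$, and $s(T)=4^m$. For a guess $a$ at the optimal cost, set
$$c_{t+1}=a+64\gamma\,s(t)\quad(0\le t<T),\qquad V_t=\frac{W(s(t))}{(T+1)^2}\quad(0\le t\le T).\tag{1}$$

**Lemma 3.** *Locality supplies such a walk.*

Assuming that $f$ has locality $\gamma$, that $z$ is a global optimum and that $a\ge f^*$, it follows that conditions (a)–(c) can be met for the choices (1), with $\theta=1/(4\rho)$.

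### 4.3 Theorem on the benefit of local search

**Theorem 4.** *Local search reaches a global optimum in about $N/\Gamma$ steps.*

Assuming that $f$ has locality $\gamma$, and that $\gamma$ and $K$ are given, it follows that:

1. If $f^*$ is given, population search with doubling $M$ evaluates a global optimum after
$$O\!\left(\rho^6\,\frac{N}{\Gamma(65\gamma)}\right)$$
expected steps. It needs no knowledge of $p$ or $W$.
2. If $N$ and $W$ are given instead of $f^*$, population search has a stopping rule under which, with probability at least $9/10$, it returns a global optimum within
$$O\!\left(\rho^7\log^2(2\rho N)\,\frac{N}{\Gamma(65\gamma)}\right)$$
steps.

The implied constants are absolute. The theorem needs neither vertex-transitivity nor rapid mixing, and the level sets may be disconnected. Lemmas 2 and 3 and Theorem 4 are proved in Appendix A.

## 5 A limit on the benefit of any search

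Normalise $f^*=0$. Let $\mathcal C(f)$ be the class of cost functions on the same graph that have

- minimum 0 and range at most $K+\gamma$,
- locality $8\gamma$,
- cumulative cost probabilities at most $2p(k)$ for every $k$.

Thus $\mathcal C(f)$ consists of the landscapes that share our two properties with $f$, up to constant factors.

**Theorem 5.** *No algorithm can extract much more from the two properties.*

Assuming that the neighbourhood is vertex-transitive and that $f$ has locality $\gamma$, it follows that:

1. Every black-box algorithm, even one designed with full knowledge of $f$, takes at least
$$\frac{N}{32\rho\,\Gamma(\gamma)}$$
expected steps to evaluate an optimum of some member of $\mathcal C(f)$.
2. Suppose that a black-box algorithm stops and returns an evaluated global optimum with probability at least $9/10$ on every cost function of locality $8\gamma$ and range at most $K+\gamma$. Then on $f$ itself, with probability at least $1/2$, it takes more than
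$$\frac{N}{40\rho\,\Gamma(\gamma)}$$
steps.

The proof is in Appendix B.

A function of locality $\gamma$ also has locality $65\gamma$, so Theorem 5 applies with $65\gamma$ in place of $\gamma$. Its bounds then agree with those of Theorem 4 up to factors polynomial in $\rho$ and $\log N$. In particular, on each landscape, population search with its stopping rule is within such factors of every algorithm that stops correctly for locality $520\gamma$.

## 6 Necessary and sufficient conditions

### 6.1 The general condition

**Theorem 6.** *Local search guarantees a saving of a power of $N$ whenever any search does.*

Consider a sequence of landscapes with $N\to\infty$. Assume that the neighbourhoods are vertex-transitive, that each cost $f$ has locality $\gamma$, and that $d$ and $\rho$ are $N^{o(1)}$. It follows that the statements below are equivalent. Each is to hold for some constant $c>0$ and all sufficiently large members of the sequence.

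1. There is a scale $t$ with $W(t)\ge N^c$ and $p(\gamma t)\le N^{-c}$.
2. Population search reaches an optimum of every member of $\mathcal C(f)$ in at most $N^{1-c}$ expected steps.
3. Some black-box algorithm does so.

If $f$ has $N^{o(1)}$ optima, blind search takes $N^{1-o(1)}$ expected steps on every member of $\mathcal C(f)$.

*Proof.* Assume statement 1. Lemma 1 gives $\Gamma(\gamma)\ge N^c$, and hence $\Gamma(520\gamma)\ge N^{c/520-o(1)}$. The index at $520\gamma$ of any member of $\mathcal C(f)$ is at least half that of $f$. Theorem 4 with locality $8\gamma$ gives statement 2.

Statement 2 implies statement 3.

Assume statement 3. Theorem 5 gives $\Gamma(\gamma)\ge N^{c-o(1)}$. Lemma 1 then gives $\Lambda\ge N^{c/2-o(1)}$, which is statement 1.

Finally, blind search takes at least $1/(2p(0))$ expected steps on each member of $\mathcal C(f)$. ∎

### 6.2 Flips and 2-opt

The examples in [1] are satisfiability with flips and the travelling salesman problem with 2-opt. For $n$ bits, $N=2^n$ and $d=n$. For undirected tours on $n$ cities, $N=(n-1)!/2$ and $d=n(n-3)/2$.

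**Corollary 7.** *For these neighbourhoods, rarity near the optimum is the whole condition.*

Assuming the flip or 2-opt neighbourhood and the hypotheses of Theorem 6, it follows that its three statements hold if and only if
$$p(c\gamma n)\le N^{-c}$$
for some constant $c>0$ and all large $n$.

The proof is in Appendix C.

### 6.3 An example with explicit exponents

The constant 65 is the price of knowing only $W$. When the walk is understood more precisely, Lemma 2 can be applied directly. Write $\operatorname{ent}(r)$ for the binary entropy of $(1-r)/2$, in bits.

**Proposition 8.** Assume that $f-\bar f$ is a homogeneous multilinear polynomial of fixed degree $q\ge1$ on $\{\pm1\}^n$. Assume also that $\bar f$ and a number $0<\Delta\le\bar f-f^*$ are given. It follows that population search with flips reaches a global optimum in
$$2^{o(n)}\max_{0\le r\le1}\ |L(\bar f-r^q\Delta)|\;2^{-n\operatorname{ent}(r)}$$
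expected steps.

The proof is in Appendix D.

With the same level sets and Hamming spheres, the two-stage bound of [10, Theorem 2.4] is
$$2^{o(n)}\min_r\ \max\big\{|L(\bar f-r^q\Delta)|,\ 2^{n(1-\operatorname{ent}(r))}\big\}.$$
Our bound is never larger, up to $2^{o(n)}$. To see this, fix $r_0$. Our terms with $r\ge r_0$ are at most the first entry at $r_0$, and our terms with $r\le r_0$ are at most the second.

As an illustration, take the 3-spin model. Here $q=3$, and the coefficients are independent, identically distributed centred Gaussians, scaled so that $f(x)$ has variance $n/2$. The ratio $-f^*/n$ tends to a constant $e_3$, numerically $0.8132$ [15].

The Gaussian tail bound gives $\mathbb E|L(-un)|\le2^ne^{-u^2n}$ for $u\ge0$. Apply Markov's inequality at the polynomially many thresholds used, and take $\Delta/n$ just below $e_3$. With high probability over the instance, the exponent of population search is then at most
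$$\max_r\big[1-\operatorname{ent}(r)-e_3^2r^6/\ln2\big]$$
plus an arbitrarily small constant. Numerical evaluation gives about $2^{0.287n}$ steps for an exact ground state, against about $2^{0.626n}$ from the two-stage bound.

## 7 The impact of this paper

The explanation of local search proposed in [1] holds in the presence of local optima, after two changes. Similarity of cost is required at every point, although only in the mean. Descent is replaced by a population that may accept worse neighbours. Appendix E shows that the guarantee fails if either change is omitted.

On vertex-transitive neighbourhoods the explanation is also complete, up to the factors stated above. Recombination, surrogate models and other uses of cost evaluations are all covered by Theorem 5. To obtain a substantially better guarantee, they must assume more about the problem.

The constant factors in $\gamma$ are large. When $d$ and $\rho$ are small, they fix the logarithm of the guaranteed saving only to within a constant factor, so we do not obtain exact exponents in general. The lower bound does not apply to algorithms that inspect a formula for $f$. We have not determined what replaces it on graphs that are not vertex-transitive.

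## Appendix A. Proof of the bound for local search

### A.1 Proof of Lemma 2

**The run is usually dense.** Let $\nu_t(x)$ be the expectation of $Y_{t+1}/M$ times the number of members of generation $t$ located at $x$. Then $\nu_T\equiv1$. Whenever $n_t>0$ we have $Y_t/n_t=Y_{t+1}/M$, so
$$\nu_{t-1}(y)=\sum_{x\in L(c_t)}\nu_t(x)P(x,y).$$
The columns of $P$ sum to 1, so $\nu_t\le1$ for every $t$. Therefore
$$\mathbb EY_t=\sum_{x\in L(c_t)}\nu_t(x)\le|L(c_t)|.$$
Markov's inequality and a union bound give the first claim.

**A martingale.** We may assume that $\Pr(G_T)=\theta$. Regard $G_T$ as a set of sequences $(x_0,\dots,x_T)$ with $x_0=z$, and define
$$\varphi_t(x_t,\dots,x_T)=\sum_{x_0,\dots,x_{t-1}}\mathbf 1_{G_T}(x_0,\dots,x_T)\prod_{j<t}P(x_j,x_{j+1}).$$
These functions have four properties.

- By (c), $0\le\varphi_t\le\Pr(G_t,\ X_t=x_t)\le1/V_t$.
- By (b), $\varphi_t=0$ if $t\ge1$ and $f(x_t)>c_t$.
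- $\sum_x\varphi_T(x)=\theta$.
- By symmetry of $P$,
$$\sum_yP(x_{t+1},y)\,\varphi_t(y,x_{t+1},\dots,x_T)=\varphi_{t+1}(x_{t+1},\dots,x_T).$$

For a member $w$ of generation $t$, let $\varphi_t(w)$ be $\varphi_t$ evaluated at the locations of $w$ and its ancestors. Put
$$Z_{T+1}=\theta,\qquad Z_t=\frac{Y_{t+1}}M\sum_{w\text{ in generation }t}\varphi_t(w),$$
with $Z_t=0$ if the run has already ended.

Given the earlier generations, the members of generation $t$ are independent and identically distributed. The last three properties give
$$Y_{t+1}\,\mathbb E[\varphi_t(w)\mid\text{past}]=Z_{t+1}.$$
Thus $Z_{T+1},Z_T,\dots,Z_0$ is a nonnegative martingale. By the first property,
$$\operatorname{Var}(Z_t\mid\text{past})\le\frac{Y_{t+1}^2}{M}\,\mathbb E[\varphi_t(w)^2\mid\text{past}]\le\frac{Y_{t+1}}{MV_t}\,Z_{t+1}.$$

**A dense run rarely misses $z$.** The value $Y_{t+1}$ is known before generation $t$ is drawn. Freeze the martingale just before the first generation $t$ for which $Y_{t+1}>\varepsilon MV_t$. The final value of the frozen martingale has mean $\theta$ and variance at most $(T+1)\varepsilon\theta$.

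If the run is dense, this final value is $Z_0$. If the run also misses $z$, then $Z_0=0$. By Chebyshev's inequality this has probability at most $(T+1)\varepsilon/\theta$.

**Doubling.** Take $\varepsilon=\theta/(8(T+1))$ and $M_0=64(T+1)^2R/\theta$. Summing (c) over $x$ at $t=T$ gives $R\ge\theta$, so $M_0\ge1$. Each run with $M\ge M_0$ misses $z$ with probability at most $1/8+1/8=1/4$. Since $\sum_j2^j4^{-j}$ converges, the expected number of steps is $O((T+1)M_0)$. ∎

### A.2 Proof of Lemma 3

For $1\le i\le m$, define
$$B_i=\Big\{y:\ \max_{0\le j\le T}P^j(z,y)>\frac{T+1}{W(4^i)}\Big\}.$$
Since $\sum_y\sum_{j\le T}P^j(z,y)=T+1$, we have $|B_i|<W(4^i)$. By the definition of $W$, the mean exit time from $B_i$ is less than $4^i$ from every starting point.

For $0\le i<m$, stage $i$ runs from time $T_i$ to time $T_{i+1}$ and has length $16\cdot4^i$. Call it *successful* if both of the following hold:

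- $f(X_t)-f^*\le64\gamma4^i$ throughout the stage;
- the walk is outside $B_{i+1}$ at some time in the stage.

Condition on any history up to $T_i$ in which the earlier stages were successful. Then $f(X_{T_i})-f^*\le16\gamma4^i$. This also holds for $i=0$, because $X_0=z$.

By locality,
$$f(X_t)-f^*+\gamma(T_{i+1}-t),\qquad T_i\le t\le T_{i+1},$$
is a nonnegative supermartingale. Its initial value is at most $32\gamma4^i$. By the maximal inequality, the first requirement fails with probability at most $1/2$.

By Markov's inequality, the second requirement fails with probability at most $4^{i+1}/(16\cdot4^i)=1/4$. So the stage succeeds with conditional probability at least $1/4$.

Let $G_t$ be the event that every stage completed by time $t$ was successful. Then $\Pr(G_T)\ge4^{-m}\ge1/(4\rho)$, which is (a). Condition (b) holds because $a\ge f^*$.

Condition (c) is trivial when $s(t)=1$. If $s(t)=4^i$ with $i\ge1$, then on $G_t$ the walk was outside $B_i$ at some time $j\le t$. Hence
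$$\Pr(G_t,\ X_t=x)\le\sum_{j\le t}\ \sum_{y\notin B_i}P^j(z,y)\,P^{t-j}(y,x)\le\frac{(T+1)^2}{W(4^i)}.$$
The last step uses the definition of $B_i$ and the column sums of $P^{t-j}$. ∎

### A.3 Proof of Theorem 4

Suppose that $a\le f^*+\gamma$. Then $|L(c_{t+1})|\le Np(65\gamma s(t))$ for $t<T$. The same bound holds at $t=T$, because $\gamma s(T)\ge K$. Thus
$$R\le(T+1)^2N/\Gamma(65\gamma).\tag{2}$$
Part 1 follows from Lemmas 2 and 3 with $a=f^*$.

For part 2, put $\theta=1/(4\rho)$ and $\varepsilon_j=\theta/(40j^2(T+1))$. Evaluate one point $x$, and let $a$ increase from $f(x)-\rho\gamma$ to $f(x)$ in increments of $\gamma$. For each $a$:

1. Perform runs with $M=2^j$, for $j=1,2,\dots$, until run $j$ is $\varepsilon_j$-dense.
2. If that run evaluated a point of cost at most $a$, stop and return its best point.

The algorithm cannot return a point while $a<f^*$. Let $a^*$ be the first value with $a^*\ge f^*$. It exists and satisfies $a^*<f^*+\gamma$.

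Fix an optimum $z$. By Lemmas 2 and 3, the probability that some run $j$ at $a^*$ is $\varepsilon_j$-dense and misses $z$ is at most $\sum_j1/(40j^2)<1/20$. Outside this event the algorithm returns an optimum at $a^*$.

For each $a\le a^*$, Lemma 2 shows that run $j$ is $\varepsilon_j$-dense with probability at least $3/4$ once
$$2^j/j^2\ge160(T+1)^2R/\theta.$$
By (2), the expected number of steps spent on this $a$ is therefore
$$O\big(\rho^6\log^2(2\rho N)\,N/\Gamma(65\gamma)\big).$$
There are at most $\rho+1$ such values of $a$. By Markov's inequality, their total exceeds 20 times its expectation with probability at most $1/20$. ∎

## Appendix B. Proof of the lower bound

Choose $t\le\rho$ attaining the minimum in $\Gamma(\gamma)$, and put $k=\gamma t$. Then $N/\Gamma(\gamma)=|L(k)|/W(t)$. If $W(t)=N$, both bounds in Theorem 5 are less than 1 and there is nothing to prove. So assume that $W(t)<N$.

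### B.1 A well

Choose $B$ with $|B|=W(t)$ such that $h(y)=\mathbb E_y\tau_B$ has maximum at least $t$. The function $h$ is finite because the graph is connected and $B\ne S$. Let $z_0$ maximise $h$, and put
$$u=1-h/h(z_0).$$
Then $0\le u\le1$, $u(z_0)=0$, and $u=1$ outside $B$. Inside $B$ we have $Ph=h-1$, and outside $B$ the function $u$ takes its maximum value. So $u$ has locality $1/t$.

### B.2 Many places to put the well

We would like to flatten the low part of $f$ to zero. Taking a positive part directly can destroy locality, so we use the standard majorant from optimal stopping.

Let $v$ be the pointwise infimum of all functions that have locality $2\gamma$ and are at least $(f-4k)^+$. The function $f$ is one of them. Hence
$$(f-4k)^+\le v\le f,\qquad Pv\le v+2\gamma.$$
Wherever $v(y)>(f(y)-4k)^+$, we have $Pv(y)=v(y)+2\gamma$. Otherwise $v(y)$ could be lowered slightly without violating any constraint.

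Let $Z=\{y:v(y)=0\}$. We claim that
$$|Z|\ge\frac{|L(k)|}{16t}.\tag{3}$$

Start the walk at $y\in L(k)$. Let $\tau$ be the first time at which $v(X_\tau)=(f(X_\tau)-4k)^+$. For every $j$, optional stopping applied to $v$ and then to $f$ gives
$$2\gamma\,\mathbb E(\tau\wedge j)=\mathbb Ev(X_{\tau\wedge j})-v(y)\le\mathbb Ef(X_{\tau\wedge j})\le k+\gamma\,\mathbb E(\tau\wedge j).$$
Letting $j\to\infty$ gives $\mathbb E\tau\le t$ and $\mathbb Ef(X_\tau)\le2k$.

By Markov's inequality, $\Pr(\tau\ge4t)\le1/4$ and $\Pr(f(X_\tau)>4k)\le1/2$. If $f(X_\tau)\le4k$, then $X_\tau\in Z$. So the walk visits $Z$ before time $4t$ with probability at least $1/4$. Summing over starting points,
$$\frac{|L(k)|}4\le\sum_{j<4t}\ \sum_{y\in S}P^j(y,Z)=4t|Z|.$$
This proves (3).

### B.3 The hard landscapes

Choose a uniform automorphism $\pi$, conditioned on $z=\pi^{-1}(z_0)$ belonging to $Z$. Choose any automorphism $\sigma$ that sends $z$ to an optimum of $f$. Define
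$$f_\pi=\min\big\{\,f+\gamma,\ \ f\circ\sigma+v+5k\,(u\circ\pi)\,\big\},\qquad B_\pi=\pi^{-1}(B).$$

We first check that $f_\pi\in\mathcal C(f)$.

- The second function in the minimum has locality $\gamma+2\gamma+5k/t=8\gamma$. So $f_\pi$ has locality $8\gamma$.
- We have $0\le f_\pi\le K+\gamma$ and $f_\pi(z)=0$.
- If $f_\pi(y)\le c$, then $f(y)\le c$ or $f(\sigma y)\le c$. So each cumulative cost probability is at most doubled.

Outside $B_\pi$, the second function is at least $(f-4k)+5k\ge f+\gamma$. Thus $f_\pi=f+\gamma$ there, and every optimum of $f_\pi$ lies in $B_\pi$.

Fix a point $y$. By vertex-transitivity, an unconditioned uniform automorphism sends $y$ into $B$ with probability $|B|/N$. The conditioning event has probability $|Z|/N$. So, by (3),
$$\Pr(y\in B_\pi)\le\frac{|B|}{|Z|}\le\frac1Q,\qquad\text{where }Q=\frac{N}{16\rho\,\Gamma(\gamma)}.\tag{4}$$

### B.4 Proof of Theorem 5

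For part 1, fix the random choices of the algorithm. Until it evaluates a point of $B_\pi$, it behaves on $f_\pi$ exactly as it does on $f+\gamma$. Its evaluations on $f+\gamma$ do not depend on $\pi$. By (4), it reaches $B_\pi$ within $j$ steps with probability at most $j/Q$. Averaged over $\pi$, the expected number of steps is therefore at least
$$\sum_{j\ge0}(1-j/Q)^+\ge Q/2.$$
Some $f_\pi$ attains this bound.

For part 2, note that $f_\pi-\gamma$ has locality $8\gamma$ and range at most $K+\gamma$, and agrees with $f$ outside $B_\pi$. Suppose that the algorithm stops on $f$ within $j$ steps without evaluating a point of $B_\pi$. It then behaves identically on $f_\pi-\gamma$, where its answer is wrong. Hence
$$\Pr(\text{it stops on }f\text{ within }j\text{ steps})\le\frac1{10}+\frac jQ.$$
Taking $j=\lfloor2Q/5\rfloor$ completes the proof. ∎

## Appendix C. Calculating escape volumes

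### C.1 Proof of Lemma 1

We first show that
$$W(s+t)\le(d+1)\,W(s)\,W(t).\tag{5}$$
This is trivial if $W(s)=N$. Otherwise take a set $B$ of size $W(s)$ whose mean exit time from some point $x$ is at least $s$. At most $d|B|$ points outside $B$ are adjacent to it. By vertex-transitivity, each such point $y$ lies in a set of size $W(t)$ whose mean exit time from $y$ is at least $t$. By the strong Markov property, the union of $B$ and these sets has mean exit time at least $s+t$ from $x$. This proves (5).

It follows that $W(mt)\le((d+1)W(t))^m$. Since $p\le1$,
$$\Gamma(\gamma)\le\frac{W(mt)}{p(m\gamma t)}\le\left(\frac{(d+1)W(t)}{p(m\gamma t)}\right)^m.$$
Minimising over $t$ gives the first claim.

Next fix $t$. The ratio $W(s)/p(\gamma s)$ is at least $W(t)$ when $s\ge t$, and at least $1/p(\gamma t)$ when $s\le t$. So $\Gamma(\gamma)\ge\Lambda$.

If $W$ never exceeds $\Lambda$, then $\Gamma(\gamma)\le W(\rho)\le\Lambda$. Otherwise let $t\ge2$ be least with $W(t)>\Lambda$. The definition of $\Lambda$ gives $1/p(\gamma t)\le\Lambda$, and (5) gives $W(t)\le(d+1)\Lambda$. Hence $\Gamma(\gamma)\le(d+1)\Lambda^2$. ∎

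### C.2 Proof of Corollary 7

Since $p$ and $W$ are nondecreasing, it suffices to prove two facts for every small constant $c>0$:

- $W(t)\ge N^c$ forces $t=\Omega(n)$;
- $W(\lfloor cn\rfloor)\ge N^{\Omega(1)}$.

For the first, $W(t)$ is at most the size of a ball of radius $t$. This is $\sum_{j\le t}\binom nj$ for flips, and at most $n^{2t}$ for 2-opt.

For the second, suppose that $B\ne S$ attains $W(2s)$. Start the walk at a point $z$ maximising the mean exit time $h$. The Markov property gives $h(z)\le s+\Pr(\tau_B>s)\,h(z)$. Since $h(z)\ge2s$, we get $\Pr(X_s\in B)\ge1/2$.

Consequently, if with probability at least $3/4$ the point $X_s$ satisfies $P^s(z,X_s)\le\eta$, then $W(2s)\ge1/(4\eta)$.

*Flips.* Let $s\le n/16$. Each step moves towards $z$ with probability at most $1/16$. With probability at least $3/4$, at most $s/4$ steps do so, and the final distance $j$ then lies in $[s/2,s]$. Given $j$, the endpoint is uniform among $\binom nj\ge(n/j)^j\ge4^s$ points. So we may take $\eta=4^{-s}$.

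*2-opt.* Let $s\le n/80$, with $n$ large. Let $j(y)$ count the edges of the tour $y$ that are not in $z$. A move changes $j$ by at most 2. It increases $j$ by 2 unless it removes one of these $j$ edges or restores one of the $j$ missing edges of $z$.

An edge is removed by $n-3$ moves and is inserted by at most two. Since $j\le2s$, each step is exceptional with probability at most $2s(n-1)/d\le1/16$. With probability at least $3/4$, at most $s/4$ steps are exceptional, and then $j(X_s)\ge s$.

If $j(y)\ge s$, a walk from $y$ to $z$ must decrease $j$ on at least $s/2$ steps. A decrease restores a missing edge, so it has conditional probability at most $2n/d=4/(n-3)$. Therefore
$$P^s(z,y)=P^s(y,z)\le2^s\Big(\frac4{n-3}\Big)^{s/2}.$$

In both cases, taking $s$ to be a small constant multiple of $n$ gives $W(2s)\ge N^{\Omega(1)}$. ∎

## Appendix D. Proof of Proposition 8

Put $\beta=1-2q/n$ and $T=\lceil n\ln n\rceil$. The function $F=(\bar f-f)/(\bar f-f^*)$ satisfies $F\le1$ and $PF=\beta F$.

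Start the walk at an optimum $z$. Then $\beta^{-t}F(X_t)$ is a martingale that starts at 1 and is at most $\beta^{-T}$ for $t\le T$. Stop it when it first falls below $1-1/n$. Optional stopping shows that it is never stopped by time $T$ with probability at least $\beta^T/n=n^{-O(1)}$. On this event,
$$f(X_t)\le c_t:=\bar f-r_t^q\Delta,\qquad\text{where }r_t^q=(1-1/n)\beta^t.$$
Uniformly for $t\le T$, we have $r_t=(1-2/n)^t+o(1)$.

The distance from $z$ to $X_t$ has mean $n(1-(1-2/n)^t)/2$. Changing one of the $t$ independent flips changes this distance by at most 2. By the bounded differences inequality, the distance stays within $n^{2/3}$ of its mean for all $t\le T$, except with superpolynomially small probability.

Let $G_t$ be the event that the cost bound and the distance bound both hold up to time $t$. Then $\Pr(G_T)\ge n^{-O(1)}$. Given its distance from $z$, the point $X_t$ is uniform on a Hamming sphere. So condition (c) of Lemma 2 holds with $V_t=2^{n\operatorname{ent}(r_t)-o(n)}$.

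Finally, $\operatorname{ent}(r_{t+1})=\operatorname{ent}(r_t)+o(1)$ uniformly, and $N/V_T=2^{o(n)}$. The maximum in the proposition is at least 1, as the term $r=1$ shows. Lemma 2 now gives the result. ∎

## Appendix E. Relaxing the requirements removes the guarantee

Both examples use flips on $\{0,1\}^n$ with $n\ge9$. We write $|y|$ for the number of ones in $y$.

### E.1 Locality averaged over each cost level

For a point $z$ with $|z|\ge6$, define
$$f_z(y)=\begin{cases}0&\text{if }y=z,\\1&\text{if }y\text{ is a neighbour of }z,\\ \max\{1,|y|-2\}&\text{otherwise.}\end{cases}$$

The mean increase in cost is at most 1 at every point except the $n$ neighbours of $z$, where it is at most $n$. Those neighbours share level 1 with at least $\binom n3$ other points. So the mean increase, averaged over any cost level, is at most $1+n^2/\binom n3\le2$. Also, $p(n/4)$ is exponentially small.

The level-averaged probability of improving is $\Omega(n^{-3})$ at level 1, and at least $1/n$ at every higher level. The averaged descent model of [1] therefore reaches the optimum in $O(n^3)$ expected steps.

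However, $f_z$ differs from a fixed function only at $z$ and its neighbours. For uniform $z$, the argument of Appendix B.4 shows that every black-box algorithm needs $\Omega(2^n/n)$ expected steps.

### E.2 Descent in place of a population

Consider the familiar cliff function
$$f(y)=\begin{cases}|y|&\text{if }|y|\le2,\\|y|-2&\text{if }|y|\ge3.\end{cases}$$
It has locality 1 and satisfies the condition of Corollary 7. So population search reaches its optimum in $2^{(1-\Omega(1))n}$ expected steps.

A descent that never accepts a worse neighbour cannot pass from $|y|=3$ to $|y|=2$. It succeeds only if it starts with $|y|\le2$. With blind restarts it therefore needs $\Omega(2^n/n^2)$ expected steps.
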